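# Short Proof of the Rank Criterion for the Manifold of Pareto Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns twice continuously differentiable multiobjective optimization problems with equality constraints. At a Pareto candidate with linearly independent constraint gradients, a theorem of Hillermeier characterizes full rank of the Jacobian of the Kuhn–Tucker system: no nonzero vector tangent to the constraints may be annihilated by both the reduced Hessian of the Lagrangian and the Jacobian of the objectives. We prove this theorem by a single dimension count, which gives the exact rank at every solution of the system, with no constraint qualification and no sign condition on the weights. We also give short proofs of the accompanying statements on the candidate manifold and its charts. An example shows that full rank, although sufficient, is not necessary for the candidates to form a manifold of the expected dimension.

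**Key Words.** Multiobjective optimization, Pareto candidates, rank conditions, differentiable manifolds, homotopy methods.

## 1. Introduction

A design problem with several conflicting goals usually has a continuum of best compromises. With $k$ objectives and $m\le n$ equality constraints, such a problem reads

$$\text{(MOP)}\qquad \min\{f(x)\mid x\in\mathbb R^n,\ h(x)=0\},$$

where $f:\mathbb R^n\to\mathbb R^k$ and $h:\mathbb R^n\to\mathbb R^m$ are assumed throughout to be of class $C^2$.

**Definition 1.1.** A feasible point $x^*$ is Pareto optimal if every feasible $x$ with $f_i(x)\le f_i(x^*)$ for all $i$ satisfies $f(x)=f(x^*)$.

First-order conditions for Pareto optimality go back to Kuhn and Tucker (Ref. 1). Smale studied the points satisfying such conditions by differential topology (Ref. 2), and Lovison based a numerical method on that theory (Ref. 3). Hillermeier (Refs. 4–5) regards these points, together with their multipliers, as zeros of a mapping $F$ and follows them by a homotopy method. The method requires the Jacobian $F'$ to have full rank. Gebken, Peitz, and Dellnitz (Ref. 6) take rank conditions of this kind as hypotheses in their study of unconstrained problems.

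The main theoretical result of Ref. 4, its Theorem 2.3, says exactly when $F'$ has full rank. Hillermeier's proof is the only one known to us. It analyzes the solutions of the transposed linear system and establishes the two implications by separate arguments by contradiction.

Here, we compute the dimension of the image of $F'$ instead. The set occurring in the criterion then appears as the orthogonal complement of a sum of three subspaces, and both implications can be read off from one formula. The proof uses only the rank–nullity theorem and orthogonal complements.

Section 2.1 fixes the notation, Section 2.2 proves the criterion, and Section 2.3 treats local charts. Section 3 contains two examples.

## 2. Rank Criterion and Candidate Manifold

**2.1. Kuhn–Tucker System.** Let $e=(1,\dots,1)^T\in\mathbb R^k$, and define the $C^1$-mapping $F:\mathbb R^{n+m+k}\to\mathbb R^{n+m+1}$ by

$$F(x,\lambda,\alpha):=\begin{bmatrix} f'(x)^T\alpha+h'(x)^T\lambda\\ h(x)\\ e^T\alpha-1\end{bmatrix}. \tag{1}$$

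The set of Pareto candidates is

$$M:=\{(x,\lambda,\alpha)\mid F(x,\lambda,\alpha)=0,\ \alpha_i>0\text{ for all } i\}.$$

Fix a zero $p^*=(x^*,\lambda^*,\alpha^*)$ of $F$, and put

$$G:=f'(x^*),\qquad H:=h'(x^*),\qquad W:=\sum_{i=1}^k\alpha_i^*\nabla^2f_i(x^*)+\sum_{j=1}^m\lambda_j^*\nabla^2h_j(x^*).$$

The matrix $W$ is symmetric, and differentiation of (1) gives

$$F'(p^*)=\begin{bmatrix} W&H^T&G^T\\ H&0&0\\ 0&0&e^T\end{bmatrix}. \tag{2}$$

The constraint qualification at $x^*$ is

$$\text{(CQ)}\qquad \operatorname{rank}H=m.$$

Let $T:=\ker H$. The reduced Hessian $W_T:T\to T$ sends $u$ to the orthogonal projection of $Wu$ onto $T$. The criterion is expressed through the subspace

$$E:=\ker W_T\cap\ker G=\{u\in\mathbb R^n\mid Wu\perp T,\ Hu=0,\ Gu=0\}. \tag{3}$$

In Ref. 4, $T$ is denoted by $S^\perp$. The condition $E=\{0\}$ is written there as $E=\varnothing$, since only nonzero vectors are counted.

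**2.2. Rank Criterion.** The rank condition to be characterized is

$$\operatorname{rank}F'(p^*)=n+m+1. \tag{4}$$

Its importance comes from the following statement, which is Theorem 2.2 of Ref. 4.

**Theorem 2.1.** If $p^*\in M$ satisfies (4), then $M$ is a $(k-1)$-dimensional $C^1$-submanifold of $\mathbb R^{n+m+k}$ near $p^*$.

**Proof.** By the submersion theorem (Ref. 7, Chapter 1), the zero set of a $C^1$-mapping $\mathbb R^N\to\mathbb R^r$ is a $C^1$-submanifold of dimension $N-r$ near any zero at which the Jacobian has rank $r$. Apply this to $F$, and note that the inequalities $\alpha_i>0$ persist near $p^*$. □

We come to the main result. For $p^*\in M$ satisfying (CQ), its last assertion is Theorem 2.3 of Ref. 4.

**Theorem 2.2.** At every zero $p^*$ of $F$,

$$\operatorname{rank}F'(p^*)=n+1+\operatorname{rank}H-\dim E. \tag{5}$$

In particular, (4) holds if and only if (CQ) holds and $E=\{0\}$.

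**Proof.** Let $J$ be the matrix (2) without its last row, so that

$$J(u,\mu,\beta)=(Wu+H^T\mu+G^T\beta,\ Hu).$$

(a) Since $F(p^*)=0$, the matrix (2) maps $(0,\lambda^*,\alpha^*)$ to $(0,0,1)$. Hence, $\operatorname{im}F'(p^*)=\operatorname{im}J\times\mathbb R$.

(b) The projection of $\operatorname{im}J$ to its second component has image $\operatorname{im}H$ and kernel $V\times\{0\}$, where

$$V:=W(T)+\operatorname{im}H^T+\operatorname{im}G^T.$$

(c) Since $W$ is symmetric, $V^\perp=W(T)^\perp\cap\ker H\cap\ker G=E$.

Using (a), (b), (c) in turn,

$$\operatorname{rank}F'(p^*)=1+\operatorname{rank}J=1+\operatorname{rank}H+\dim V=1+\operatorname{rank}H+n-\dim E.$$

The last assertion follows because $\operatorname{rank}H\le m$. □

**Remark 2.1.** Step (a) is the column counterpart of Eq. (13) in Ref. 4, where the weighted sum of the objective gradients eliminates one unknown of the transposed system. Step (b) is the usual nullspace reduction of a bordered matrix; a general rank formula for such matrices is due to Marsaglia and Styan (Ref. 8, Theorem 19). Neither device is new. The simplification comes from applying them to the image, where no individual solution has to be tracked. Thus, one need not show that a nonzero solution of the transposed system has a nonzero first block, nor reconstruct such a solution from a vector of $E$. The qualification (CQ), which Ref. 4 invokes in both implications, plays no part in the proof of (5).

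The cases singled out in Ref. 4, in Corollary 2.1 and the discussion after it, follow at once.

**Corollary 2.1.** Let $p^*\in M$ satisfy (CQ).

(i) If $W_T$ is nonsingular, whether definite or indefinite, then (4) holds.

(ii) If $\ker W_T$ is spanned by a vector $u\ne0$, then (4) holds if and only if $\nabla f_i(x^*)^Tu\neq0$ for some $i$.

**Proof.** In case (i), $E\subseteq\ker W_T=\{0\}$. In case (ii), $E=\{0\}$ if and only if $Gu\ne0$. □

**2.3. Charts over the Tangent Space.** The homotopy method evaluates the chart supplied by Theorem 2.4 of Ref. 4. That theorem assumes only that $M$ is locally a $(k-1)$-dimensional submanifold. Its proof takes the rows of $F'(p^*)$ as a basis of the normal space and so uses (4), which is a stronger assumption by Example 3.2 below. The standard argument that a submanifold is locally a graph over its tangent space is shorter and does not need (4).

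**Theorem 2.3.** Suppose that $M$ is a $(k-1)$-dimensional $C^1$-submanifold near $p^*\in M$. Let $Q=(Q_1\,|\,Q_2)$ be an orthogonal matrix whose first $k-1$ columns, forming $Q_1$, span the tangent space of $M$ at $p^*$. Then, on some open neighborhood of $0\in\mathbb R^{k-1}$, there is a $C^1$-chart of $M$ of the form

$$\varphi(\xi)=p^*+Q_1\xi+Q_2\eta(\xi),\qquad \eta(0)=0,\quad \eta'(0)=0. \tag{6}$$

**Proof.** Consider the mapping $p\mapsto Q_1^T(p-p^*)$ from $M$ to $\mathbb R^{k-1}$. Its differential at $p^*$ is the restriction of $Q_1^T$ to the tangent space, which is invertible with inverse $Q_1$. By the inverse function theorem, the mapping has a local $C^1$-inverse $\varphi$. This is a chart with $\varphi(0)=p^*$ and $\varphi'(0)=Q_1$. Put $\eta:=Q_2^T(\varphi-p^*)$. The identities $Q_1Q_1^T+Q_2Q_2^T=I$ and $Q_2^TQ_1=0$ give (6). □

Theorems 2.1–2.3 together show that the chart (6) exists at every $p^*\in M$ where (CQ) holds and $E=\{0\}$.

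## 3. Examples

Both examples have two objectives and no constraints, so that $T=\mathbb R^n$ and $W_T=W$.

**Example 3.1. Singular Hessian with Full Rank.** Let $n=1$ and $f(x)=(x,\ x^3-x)$. Then, $M$ is the curve

$$\alpha_2=1/(2-3x^2),\qquad \alpha_1=1-\alpha_2,\qquad 3x^2<1.$$

Along it, $W=6\alpha_2x$ changes sign at $x=0$, where maximizers of the weighted sum of the objectives turn into minimizers. At that point, $G=(1,-1)^T$ is injective. Thus $E=\{0\}$, and (5) gives the full rank 2.

**Example 3.2. Manifold without Full Rank.** Let $n=2$ and

$$f_1(x)=(x_1-1)^2+x_2^4,\qquad f_2(x)=(x_1+1)^2+x_2^4.$$

The system $F=0$ reduces to

$$x_1=\alpha_1-\alpha_2,\qquad x_2=0,\qquad \alpha_1+\alpha_2=1.$$

Hence, $M$ is an open line segment, which is a submanifold of dimension $k-1=1$. At each of its points, $W=\operatorname{diag}(2,0)$ and the second column of $G$ vanishes. Therefore $\dim E=1$, and (5) gives $\operatorname{rank}F'=2<3$ on all of $M$.

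The abstract of Ref. 4 describes the criterion as necessary and sufficient for the candidates to form a $(k-1)$-dimensional manifold. Example 3.2 shows that it is not necessary in that sense. Under (CQ), it is equivalent to the rank condition (4), as Theorem 2.3 of Ref. 4 states, and it is sufficient for the manifold property.
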